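# ON THE SIZE OF BENDERS CERTIFICATES FOR LINEAR PROGRAMS WITH LINEAR COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The logical Benders method proves that a linear program with linear complementarity constraints (LPCC) is infeasible, or that a solution is optimal, by exhibiting an inconsistent system of satisfiability cuts. This paper bounds such certificates in terms of the number $r$ of equations in the standard form of the LPCC, independently of the number $m$ of complementarities. The bounds are informative when $r$ is small relative to $m$. If the LPCC is not unbounded, then every piece is removed by a cut that is valid at the optimal value and has at most $r$ terms. This is sharp. At most $\binom{2r}{r}\le 4^r$ such cuts form a certificate, and $2^r$ can be necessary. A randomized algorithm resolves every LPCC with an expected number $O(4^r)$ of linear programs. In contrast, branch-and-bound on the complementarities, without cutting planes, can require $2^{\Omega(r\log r)}$ nodes under every branching rule. The upper bounds rest on a colorful Helly theorem in which the colorful choice is prescribed.

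## 1. Introduction.

An LPCC with $m$ complementarities is a disjunction of $2^m$ linear programs (LPs), called its pieces. Hu, Mitchell, Pang, Bennett, and Kunapuli [13] resolve it globally, without a big-M parameter, by a Benders scheme related to those of [8, 12]. Their method removes pieces by satisfiability cuts until none is left or an unbounded one is found. A cut with $s$ terms removes $2^{m-s}$ pieces, so much of the effort goes into sparsifying the cuts. The method has been extended and its sparsification refined in [2, 14], and a branch-and-cut alternative is developed in [21]. As far as we know, this literature gives no guarantee on what sparsification can achieve. We therefore ask: *how sparse can the cuts always be made, and how many of them does a certificate need?*

The relevant parameter turns out to be the number $r$ of equations that remain when slacks are added and the free variables are eliminated. It is immediate that basic primal solutions have at most $r$ positive variables. The terms of a cut, however, correspond to *violated* dual constraints, and a dimension count does not limit these. Even for $r=2$, a cut from which no term can be deleted may have $m-1$ terms.

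We prove the following results.

- If the LPCC is not unbounded, every piece is removed by a cut with at most $r$ terms that is valid at the optimal value (Theorem 4.1). Given that value, $r+1$ LPs produce a cut with at most $r^2$ terms. Finding either a cut with at most $r$ terms or an improved solution is PPAD-hard.
- The worst-case size of a smallest certificate lies between $2^r$ and $\binom{2r}{r}$. An expected number $O(4^r)$ of LPs resolves any LPCC (Theorems 5.1 and 5.2).
- Branching on the complementarities, without cutting planes, cannot match this bound. There are infeasible LPCCs for which every branching tree has $2^{\Omega(r\log r)}$ leaves (Theorem 6.1).

These bounds have no content when $r\ge m$, which is the case for the test problems of [13]. They concern problems in which many complementarities are coupled by few constraints. An example is the minimization of a linear function of $(x,|x|)$ subject to $k$ linear inequalities in $(x,|x|)$. Here $r=k$, whatever the dimension of $x$.

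The closest geometric result is Lovász's colorful Helly theorem [3], in the form given by Kalai and Meshulam [16]; see also [17]. Suppose that finitely many convex sets in $\Re^\rho$ are colored, and that every choice of one set of each color has a common point. Then *some* such choice has a common point that lies in all sets of all but $\rho$ colors. This yields one sparse cut. A certificate requires the conclusion for *every* choice, which is Theorem 3.1. Its proof uses an idea of Harder [11], who applied a fixed-point theorem to convex combinations of the multipliers of the pieces in order to refine M-stationarity; compare the piecewise M-stationarity of [20]. We combine that idea with a genericity argument, which brings in the dimension.

The remainder of the paper is arranged as follows. Section 2 defines cuts and certificates and translates them into convex geometry. Section 3 contains the geometric results. Section 4 treats sparsification, and Section 5 presents the bound on certificates and the algorithm. Section 6 gives the lower bound for branching and some concluding remarks.

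## 2. Preliminary Discussion.

In the notation of [13], the LPCC in the variables $(x,y)\in\Re^n\times\Re^m$, with $m\ge1$, is

$$
\begin{array}{ll}
\text{minimize} & c^Tx+d^Ty\\
\text{subject to} & Ax+By\ge f\\
\text{and} & 0\le y\ \perp\ w\equiv q+Nx+My\ge0,
\end{array}\tag{2.1}
$$

where $A$ has $k$ rows. Its optimal value is $\mathrm{LPCC}_{\min}\in[-\infty,\infty]$. We put

$$
r\equiv m+k-\operatorname{rank}\begin{bmatrix}A\\N\end{bmatrix}.\tag{2.2}
$$

In particular, $r\le k$ if $N$ has full row rank.

Let $\mathcal V\equiv\{y_1,\dots,y_m,w_1,\dots,w_m\}$, regarded as a set of names of variables. A *restriction* is a subset $S\subseteq\mathcal V$. The program LP($S$) is obtained from (2.1) by dropping the orthogonality condition and setting the variables in $S$ to zero. Its value $\ell(S)\in[-\infty,\infty]$ is nondecreasing in $S$. The piece indexed by $z\in\{0,1\}^m$ is LP($S(z)$), where

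$$
S(z)\equiv\{y_i:z_i=1\}\cup\{w_i:z_i=0\}.
$$

Thus $\mathrm{LPCC}_{\min}=\min_z\ell(S(z))$.

A restriction that contains no pair $\{y_i,w_i\}$ is identified with the *cut*

$$
\sum_{i:\,w_i\in S}z_i+\sum_{i:\,y_i\in S}(1-z_i)\ge1 .
$$

This cut has $|S|$ terms, and it removes exactly those $z$ with $S\subseteq S(z)$.

Throughout, $\gamma\in(-\infty,\infty]$. We call $S$ *$\gamma$-valid* if $\ell(S)\ge\gamma$. This is the test by which the sparsification procedure of [13] accepts a cut, with $\gamma$ the current upper bound. A *$\gamma$-certificate* is a family of $\gamma$-valid cuts that removes every $z$. One exists if and only if $\mathrm{LPCC}_{\min}\ge\gamma$. It proves infeasibility if $\gamma=\infty$, and optimality if $\gamma$ is the value of a feasible solution.

**Proposition 2.1.** *For each $\gamma$ there are a finite set $J\supseteq\mathcal V$ and vectors $h$ and $g_j$, $j\in J$, with at most $r+1$ coordinates ($r$ coordinates if $\gamma=\infty$), such that a restriction $S$ is $\gamma$-valid if and only if $h\notin\operatorname{cone}\{g_j:j\in J\setminus S\}$.*

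*Proof.* First let $\gamma=\infty$, and introduce the slack $\sigma=Ax+By-f$. Let the $r$ rows of $P$ be a basis of the left null space of the matrix in (2.2). A triple $(y,w,\sigma)\ge0$ arises from some $x$ if and only if

$$
P\begin{bmatrix}\sigma+f-By\\ w-q-My\end{bmatrix}=0 .
$$

Take the $g_j$ to be the columns of this system and $h$ its right-hand side.

If $\gamma$ is finite, choose a real $\gamma'<\gamma$ such that each of the finitely many values $\ell(S)$ below $\gamma$ is at most $\gamma'$. Then $S$ is $\gamma$-valid if and only if LP($S$) becomes infeasible when $c^Tx+d^Ty\le\gamma'$ is added. This additional row raises $r$ by at most one, and the first case applies. $\square$

We use the proposition in a dual and a primal form. If some restriction is $\gamma$-valid, then $h\ne0$. The affine space $E\equiv\{\pi:h^T\pi=1\}$ then has dimension at most $r$, and dimension $r-1$ if $\gamma=\infty$. With $H_j\equiv\{\pi\in E:g_j^T\pi\le0\}$, Farkas' lemma gives

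$$
S\text{ is }\gamma\text{-valid}\iff\bigcap_{j\in J\setminus S}H_j\ne\emptyset .\tag{2.3}
$$

For the primal form, call $T\subseteq\mathcal V$ a *support* if $|T|\le r+1$ and $\mathcal V\setminus T$ is not $\gamma$-valid.

**Proposition 2.2.** *The following statements hold.*

(a) *Every restriction that is not $\gamma$-valid is disjoint from some support.*

(b) *Every $\gamma$-valid restriction meets every support.*

(c) *If $\mathrm{LPCC}_{\min}\ge\gamma$, then every support contains a pair $\{y_i,w_i\}$.*

*Proof.* Statement (a) follows from Proposition 2.1 and Carathéodory's theorem. Statement (b) follows from the monotonicity of $\ell$. For (c), a set containing no pair is disjoint from some $S(z)$, and $S(z)$ is $\gamma$-valid. $\square$

The support in (a) is obtained from any feasible point of LP($S$) with objective value below $\gamma$, by the usual reduction to a basic solution with the objective value held fixed.

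## 3. A Colorful Helly Theorem with a Prescribed Choice.

Let $\mathcal F_1,\dots,\mathcal F_m$ be finite nonempty families of convex sets in $\Re^\rho$. Sets with different indices are treated as different members. A *colorful choice* consists of one member of each family.

**Theorem 3.1.** *Suppose that every colorful choice has a common point. Then every colorful choice has a common point that lies in all members of $\mathcal F_i$ for all but at most $\rho$ indices $i$.*

*Proof.* Write $\mathcal F_i=\{C_{i1},\dots,C_{i\kappa_i}\}$, where $C_{11},\dots,C_{m1}$ is the prescribed choice. For each index vector $\tau=(\tau_1,\dots,\tau_m)$, fix a point $p_\tau\in\bigcap_iC_{i\tau_i}$. Replacing each set by the convex hull of the points $p_\tau$ that it contains, we may assume that all the sets are polytopes. Let $X$ be the convex hull of all the $p_\tau$, and let $\delta_{ij}(p)$ be the distance from $p$ to $C_{ij}$.

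Any $\rho+1$ of the functions $\delta_{ij}$ define a Lipschitz map from $\Re^\rho$ to $\Re^{\rho+1}$, whose image has measure zero. Given $\varepsilon>0$, we can therefore choose numbers $\varepsilon_{ij}\in(0,\varepsilon)$ such that no point satisfies more than $\rho$ of the equations $\delta_{ij}(p)=\varepsilon_{ij}$.

For $p\in X$, let $I_i(p)$ be the set of indices $j\in\{1,\dots,\kappa_i\}$ such that

- $\delta_{il}(p)\le\varepsilon_{il}$ for all $l<j$, and
- $\delta_{ij}(p)\ge\varepsilon_{ij}$ or $j=\kappa_i$.

This set is nonempty, since it contains the least $j$ that satisfies the second condition. Define

$$
\Phi(p)\equiv\operatorname{conv}\{p_\tau:\tau_i\in I_i(p)\text{ for all }i\}.
$$

Each condition $j\in I_i(p)$ defines a closed set of points $p$. Hence the graph of $\Phi$ is a finite union of closed sets. By Kakutani's theorem there is a point $p\in X$ with $p\in\Phi(p)$.

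Suppose that $I_i(p)$ contains two indices $j<j'$. Then $\delta_{ij}(p)=\varepsilon_{ij}$, so this happens for at most $\rho$ values of $i$. For each of them $j'\ge2$, and therefore $\delta_{i1}(p)\le\varepsilon_{i1}$.

For every other $i$ we have $I_i(p)=\{j\}$ for some $j$. All the points spanning $\Phi(p)$ then lie in $C_{ij}$, and so does $p$. Thus $\delta_{ij}(p)=0<\varepsilon_{ij}$, which forces $j=\kappa_i$. Consequently $p$ is within $\varepsilon$ of every member of $\mathcal F_i$.

Now let $\varepsilon\to0$ along a sequence on which $p$ converges and the set of exceptional indices is constant. The limit is the required point. $\square$

To count such points we use the skew two-families theorem of Frankl [9] and Kalai [15]:

> If $(B_a,S_a)$, $a=1,\dots,L$, are pairs of sets with $|B_a|\le\rho$, $|S_a|\le s$, $B_a\cap S_a=\emptyset$, and $B_a\cap S_b\ne\emptyset$ for $a<b$, then $L\le\binom{\rho+s}{\rho}$.

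The next lemma is a version of a known bound on the local minima of arrangements; see Clarkson [7]. We include a proof.

**Lemma 3.2.** *Let $\mathcal F$ be a finite family of closed convex sets in $\Re^\rho$. Among the inclusion-minimal subfamilies $S$ such that $\mathcal F\setminus S$ has a common point, at most $\binom{\rho+s}{\rho}$ have $s$ or fewer members.*

*Proof.* Let $S_1,\dots,S_L$ be these subfamilies, and let $p_a$ be the point of least norm in $\bigcap(\mathcal F\setminus S_a)$. Order them so that $\|p_1\|\ge\dots\ge\|p_L\|$. By minimality, $S_a$ consists exactly of the sets that do not contain $p_a$. In particular, the points are distinct.

There is a subfamily $B_a\subseteq\mathcal F\setminus S_a$ with $|B_a|\le\rho$ such that $p_a$ is also the point of least norm in $\bigcap B_a$. If $p_a=0$, take $B_a=\emptyset$. Otherwise, apply Helly's theorem to $\mathcal F\setminus S_a$ together with the open ball of radius $\|p_a\|$ about the origin.

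The point of least norm in a closed convex set is unique. Hence $p_b\notin\bigcap B_a$ for $a<b$, that is, $B_a\cap S_b\ne\emptyset$. The two-families theorem now applies. $\square$

**Corollary 3.3.** *Suppose that every colorful choice has a common point and that each family has at most $\kappa$ members. Then some set of at most $\binom{\rho\kappa}{\rho}$ points contains a common point of every colorful choice.*

*Proof.* Pass to polytopes as before. By Theorem 3.1, each colorful choice is disjoint from one of the minimal subfamilies of Lemma 3.2 with at most $\rho(\kappa-1)$ members. Take one point for each such subfamily. $\square$

The bound does not depend on $m$. Families of parallel hyperplanes in $\rho$ independent directions show that $\kappa^\rho$ points can be necessary.

## 4. Sparse Cuts and Sparsification.

We can now answer the first half of our question.

**Theorem 4.1.** *If $\mathrm{LPCC}_{\min}\ge\gamma$, then every $z\in\{0,1\}^m$ is removed by a $\gamma$-valid cut with at most $r$ terms. If $\gamma=\infty$, then $r-1$ terms suffice.*

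*Proof.* Let $K\equiv E\cap\bigcap_{j\in J\setminus\mathcal V}H_j$ and $\mathcal F_i\equiv\{K\cap H_{y_i},K\cap H_{w_i}\}$. Associate with each binary vector $z$ the colorful choice indexed by $\mathcal V\setminus S(z)$. Every $S(z)$ is $\gamma$-valid, so by (2.3) every colorful choice has a common point.

Apply Theorem 3.1 in $E$ to the choice associated with the given $z$. Let $\pi\in K$ be the resulting point, and put $S\equiv\{j\in\mathcal V:\pi\notin H_j\}$. Then $S\subseteq S(z)$ and $|S|\le\dim E$. By (2.3), $S$ is $\gamma$-valid. $\square$

**Example 4.2.** Let $1\le r\le m$, $k=0$, and $n=m-r$. Put $w_i=y_i$ for $i\le r$ and $w_i=x_{i-r}$ for $i>r$, and minimize $-(y_1+\dots+y_r)$. The parameter (2.2) equals $r$, and the optimal value is $0$. A restriction is $0$-valid if and only if it meets each of the first $r$ pairs. Thus every $0$-valid cut has at least $r$ terms, and every $0$-certificate has at least $2^r$ cuts. Adding the constraint $y_1+\dots+y_r\ge1$ makes the LPCC infeasible and raises the parameter by one. Both bounds of Theorem 4.1 are therefore sharp.

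**Example 4.3.** Deleting terms from a cut one at a time need not lead to a sparse cut. Minimize $-y_1$ subject to $y_2+\dots+y_m\ge y_1$, with $w_1=y_1$ and $w_i=x_{i-1}$ for $i\ge2$. Here $r=2$ and the optimal value is $0$. Yet $\{y_2,\dots,y_m\}$ is a minimal $0$-valid restriction.

**4.1. Building a cut from below.** Theorem 4.1 gives a guarantee for a procedure that starts from the empty restriction.

**Sparsification procedure.** Let $z$ and $\gamma$ be given, and set $S=\emptyset$.

*Main step.* Solve LP($S$). If $S$ is $\gamma$-valid, stop. Otherwise find a support $T$ disjoint from $S$, replace $S$ by $S\cup(T\cap S(z))$, and repeat.

**Proposition 4.4.** *If $\mathrm{LPCC}_{\min}\ge\gamma$, the procedure stops after at most $r+1$ LPs. It inspects at most $r^2$ coordinates of $z$, and it returns a cut with at most $r^2$ terms that removes $z$.*

*Proof.* Let $S^*\subseteq S(z)$ be the cut of Theorem 4.1. Each support $T$ found by the procedure meets $S^*$ and avoids the current $S$. So each enlargement adds a new element of $S^*$, and there are at most $r$ enlargements. By Proposition 2.2(c), each $T$ meets at most $r$ pairs. $\square$

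If the procedure has not stopped after $r+1$ LPs, it has proved that $\mathrm{LPCC}_{\min}<\gamma$. The argument is the standard one that bounds decision tree depth by a product of certificate sizes [5].

**4.2. The cost of attaining $r$ terms.** Consider the following search problem. Given a rational LPCC and a piece $z$ of finite value $\gamma$, find either a feasible solution of value less than $\gamma$ or a $\gamma$-valid cut with at most $r$ terms that removes $z$. By Theorem 4.1, an answer always exists.

**Proposition 4.5.** *This search problem is PPAD-hard.*

*Proof.* Let $\Gamma$ be a $p\times p$ matrix with positive entries. The solutions of $0\le\lambda\perp\Gamma\lambda-\mathbf 1\ge0$ are, up to scaling, the symmetric equilibria of the symmetric game with cost matrix $\Gamma$. Finding one is PPAD-hard, by the hardness of bimatrix games [6] and their standard symmetrization. With $x\in\Re$ and $y=(y',y'')\in\Re^{2p}$, consider

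$$
\text{minimize }-\mathbf 1^Ty\quad\text{subject to}\quad 0\le y'\perp\Gamma y'-x\mathbf 1\ge0,\qquad 0\le y''\perp\Gamma y''+x\mathbf 1\ge0 .
$$

Here $r=2p-1$. The piece $z=\mathbf 1$, on which $y=0$, has value $0$. A subset of $S(z)$ with at most $r$ elements omits some $y_i$. It is not $0$-valid, as is shown by $x=0$ and the $i$th unit vector $y$.

The answer must therefore be a feasible solution with $y\ne0$. If $y'\ne0$, complementarity gives $x>0$, and we take $\lambda=y'/x$. If $y''\ne0$, it gives $x<0$, and we take $\lambda=-y''/x$. $\square$

A related reduction of Nash equilibria to colorful linear programming is due to Meunier and Sarrabezolles [18].

## 5. Short Certificates and the Algorithm.

The number of cuts with at most $r$ terms grows with $m$, but few of them can be minimal.

**Theorem 5.1.** *The following statements hold for every $\gamma$.*

(a) *At most $\binom{2r}{r}$ minimal $\gamma$-valid restrictions have $r$ or fewer elements.*

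(b) *The cuts among these restrictions form a $\gamma$-certificate if and only if $\mathrm{LPCC}_{\min}\ge\gamma$.*

*Proof.* For (a) we may assume that some restriction is $\gamma$-valid. Apply Lemma 3.2 to the family $\{H_j:j\in J\}$ in $E$, with $s=r$, and use (2.3). For (b), each cut furnished by Theorem 4.1 contains a minimal $\gamma$-valid restriction, which removes the same $z$. The converse follows from the monotonicity of $\ell$. $\square$

Together with Example 4.2, this shows that the worst-case size of a smallest certificate is $2^{\Theta(r)}$.

The algorithm below finds a certificate without knowing the optimal value. Step 0 uses random sampling in the manner of color-coding [1]. Steps 1 and 2 form an implicit hitting set loop [19].

**The algorithm**

*Step 0. (Sampling)* Solve $2^{r+1}$ pieces chosen independently and uniformly at random. If one is unbounded, so is the LPCC; stop. Otherwise let $\gamma$ be the least value found ($\infty$ allowed). Set $\mathcal T=\mathcal C=\emptyset$.

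*Step 1. (Choosing a restriction)* Among the inclusion-minimal subsets of $\mathcal V$ that meet every member of $\mathcal T$, find one, $S$, with $|S|\le r$ and $S\notin\mathcal C$. If there is none, go to Step 3.

*Step 2. (Solving an LP)* Solve LP($S$). If $S$ is $\gamma$-valid, add it to $\mathcal C$. Otherwise add to $\mathcal T$ a support disjoint from $S$. Return to Step 1.

*Step 3. (Testing satisfiability)* If the cuts in $\mathcal C$ remove every $z$, then $\mathrm{LPCC}_{\min}=\gamma$; stop. Otherwise return to Step 0.

**Theorem 5.2.** *For every LPCC, the algorithm stops with probability one. It returns an unbounded piece, or a certificate of infeasibility, or an optimal solution with a certificate of optimality. A certificate that it returns has at most $\binom{2r}{r}$ cuts, each with at most $r$ terms. The expected number of LPs solved is at most $8\cdot4^r$.*

*Proof.* Consider one pass from Step 0 to Step 3. Every $S$ added to $\mathcal C$ is a minimal $\gamma$-valid restriction, because each of its proper subsets misses a support. By Theorem 5.1(a), there are at most $\binom{2r}{r}$ such additions.

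Let $S_1,S_2,\dots$ be the other restrictions tested, and let $T_1,T_2,\dots$ be the supports found for them. Then $T_a\cap S_a=\emptyset$, and $T_a\cap S_b\ne\emptyset$ for $a<b$. By the two-families theorem, there are at most $\binom{2r+1}{r}\le4^r$ of them. The pass thus solves at most $2^{r+1}+2\cdot4^r\le4^{r+1}$ LPs.

Let $S^*$ be a minimal $\gamma$-valid restriction with $|S^*|\le r$. It meets all members of $\mathcal T$, so it contains a minimal set that does. When Step 3 is reached, that set belongs to $\mathcal C$ and hence equals $S^*$. By Theorem 5.1(b), Step 3 stops exactly when $\gamma=\mathrm{LPCC}_{\min}$.

An infeasible LPCC therefore needs one pass. Otherwise, let $z^*$ be a piece of least value, possibly $-\infty$. Choose a level $\gamma^*>\mathrm{LPCC}_{\min}$ such that no piece has a value strictly between the two. By Proposition 2.2(a), there is a support $T$ for the level $\gamma^*$ that is disjoint from $S(z^*)$. It contains no pair, so a random $z$ satisfies $S(z)\cap T=\emptyset$ with probability at least $2^{-r-1}$. Every such $z$ has value less than $\gamma^*$, and hence has value $\mathrm{LPCC}_{\min}$. Each pass is thus the last with probability at least $1-1/e>1/2$. $\square$

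The theorem counts only LPs. The combinatorial problems in Steps 1 and 3 have sizes bounded in terms of $r$ alone.

## 6. Comparison with Branching.

A *branching tree* is a binary tree whose nodes carry restrictions. The root carries $\emptyset$. An inner node with restriction $S$ selects a pair that $S$ does not meet, and its children carry $S\cup\{y_i\}$ and $S\cup\{w_i\}$. The tree *proves* $\gamma$ if all its leaves are $\gamma$-valid. Branch-and-bound on the complementarities, with LP bounds and no cutting planes, builds such a tree, and the leaves form a certificate. One might expect a small tree to lie behind Theorem 5.1. The next result shows that this is not so.

**Theorem 6.1.** *The following statements hold.*

(a) *If $\mathrm{LPCC}_{\min}\ge\gamma$, then some branching tree of depth at most $r^2$ proves $\gamma$.*

(b) *For every integer $t\ge2$ there is an infeasible LPCC with $r=12t^2$ for which every branching tree proving infeasibility has at least $t^{t(t-1)}=2^{\Omega(r\log r)}$ leaves and depth at least $t^2(t-1)=\Omega(r^{3/2})$.*

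Statement (a) follows from Proposition 4.4: branch on a pair whenever the procedure first inspects its coordinate. For (b), we construct a large system of inference rules in which each piece permits only a few inferences. We then encode the system by few equations, using the neighborliness of the moment curve [10].

**6.1. A system of rules.** Consider the words $\alpha$ of length at most $t$ over $\{1,\dots,t\}$, and call a word *inner* if its length is less than $t$. For each inner $\alpha$ and all $i,l\in\{1,\dots,t\}$ there is a complementary pair $(y_{\alpha il},w_{\alpha il})$. The $t$ pairs with the same $\alpha$ and $i$ form the *block* $(\alpha,i)$.

The *atoms* are the following symbols:

- $\langle\alpha\rangle$, for each word $\alpha$;
- the *block atoms* $\langle\alpha;i\rangle$ and the *chain atoms* $\langle\alpha;i,l\rangle$, for each inner $\alpha$, where $\langle\alpha;i,t\rangle$ is identified with $\langle\alpha i\rangle$;
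- a final atom $\bot$.

Each rule has a set of premises, a conclusion, and its own nonnegative variable. In the table, $\alpha$ ranges over the inner words.

| Premises | Conclusion | Variable |
|---|---|---|
| none | $\langle\text{empty word}\rangle$ | ordinary |
| $\langle\alpha\rangle$ | $\langle\alpha;i\rangle$ | $y_{\alpha il}$ (one rule for each $l$) |
| all $\langle\alpha;j\rangle$ with $j\ne i$ | $\langle\alpha;i,1\rangle$ | $w_{\alpha i1}$ |
| $\langle\alpha;i,l-1\rangle$ | $\langle\alpha;i,l\rangle$ | $w_{\alpha il}$ ($2\le l\le t$) |
| $\langle\alpha i\rangle$ and $\langle\alpha j\rangle$, where $i<j$ | $\bot$ | ordinary |

Ordinary variables are subject to no complementarity. An atom is *derivable under $S$* if it can be obtained using only rules whose variables are not in $S$.

**Lemma 6.2.** *For every $z$, fewer than $3t^2$ atoms are derivable under $S(z)$, and $\bot$ is not one of them.*

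*Proof.* A block atom or chain atom of $\alpha$ is derivable only if $\langle\alpha\rangle$ is. Suppose that $\langle\alpha i\rangle$ is derivable. Then no $w_{\alpha il}$ lies in $S(z)$, so every $y_{\alpha il}$ does. Hence $\langle\alpha;i\rangle$ is not derivable, and neither is any chain atom $\langle\alpha;j,l\rangle$ with $j\ne i$.

It follows that the derivable words are the prefixes of a single word, and that $\bot$ is not derivable. Each proper prefix of that word contributes $t-1$ block atoms and $t$ chain atoms. The word itself contributes at most $t$ block atoms and $t(t-1)$ chain atoms. Counting also the empty word, the total is at most $1+t(2t-1)+t^2<3t^2$. $\square$

**6.2. The LPCC.** Identify the atoms with $1,\dots,L$ in such a way that the premises of each rule precede its conclusion. Put $R\equiv6t^2$ and $\varepsilon\equiv L^{-R}$, and let

$$
\mu_a\equiv\varepsilon^a\,(1,a,a^2,\dots,a^{R-1})\in\Re^R,\qquad a=1,\dots,L .
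$$

A rule with premise set $Q$ and conclusion $b$ has the column $\mu_b-\sum_{a\in Q}\mu_a$. The LPCC has objective zero. It asks for nonnegative values of the variables of the rules, complementary in each pair, such that the corresponding combination of the columns equals $\mu_\bot$.

To put it in the form (2.1), let $x=(w,u)$, where $u$ is the vector of the $n_0$ ordinary variables. The rows of $Ax+By\ge f$ are $u\ge0$ and two inequalities for each of the $R$ equations. Then $k=2R+n_0$ and the rank in (2.2) is $m+n_0$. Hence $r=2R=12t^2$.

**Lemma 6.3.** *If $\bot$ is derivable under $S$, then* LP($S$) *is feasible. The LPCC is infeasible.*

*Proof.* By induction along a derivation, $\mu_b$ lies in the cone of the columns permitted by $S$ whenever $b$ is derivable under $S$. This gives the first assertion.

For the second, fix $z$ and let $D$ be the set of atoms derivable under $S(z)$. By Lemma 6.2, the polynomial $F(\xi)\equiv\prod_{a\in D}(\xi-a)^2$ has degree less than $R$. Let $\pi\in\Re^R$ be its vector of coefficients, so that $\pi^T\mu_a=\varepsilon^aF(a)$. Then

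$$
\pi^T\mu_a=0\quad\text{for }a\in D,\qquad\qquad \varepsilon^a\le\pi^T\mu_a\le\varepsilon^{a-1}\quad\text{for }a\notin D .
$$

Consider a rule with conclusion $b$ whose variable is not in $S(z)$. If all its premises are in $D$, then so is $b$, and its column is orthogonal to $\pi$. Otherwise it has a premise $a\notin D$. Since $a<b$,

$$
\pi^T\mu_b\le\varepsilon^{b-1}\le\varepsilon^a\le\pi^T\mu_a ,
$$

and its column has a nonpositive inner product with $\pi$. On the other hand, $\pi^T\mu_\bot>0$ because $\bot\notin D$. The piece $z$ is therefore infeasible. $\square$

**6.3. Proof of Theorem 6.1(b).** We follow a random path, as in the prover–delayer arguments of proof complexity [4]. Fix a branching tree that proves infeasibility. Assign to each block a number $\nu_{\alpha i}\in\{1,\dots,t\}$, and walk down from the root.

Suppose that the current node branches on a pair of the block $(\alpha,i)$. If this is the $\nu_{\alpha i}$th pair of that block met on the walk, and fewer than $t-1$ blocks of $\alpha$ have been closed so far, take the branch $w=0$ and declare the block *closed*. In every other case take the branch $y=0$.

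Let $S$ be the restriction at the leaf reached. By Lemma 6.3, $\bot$ is not derivable under $S$.

We claim that if $\alpha$ is inner and $\langle\alpha\rangle$ is derivable under $S$, then exactly $t-1$ blocks of $\alpha$ are closed and some $\langle\alpha i\rangle$ is derivable. A closed block of $\alpha$ has a $y$-variable outside $S$, so its block atom is derivable. A block that is not closed has all its $w$-variables outside $S$.

Suppose that fewer than $t-1$ blocks of $\alpha$ are closed. Each of the other blocks $(\alpha,i)$ was then met fewer than $\nu_{\alpha i}\le t$ times, so it too has a $y$-variable outside $S$. Thus all block atoms of $\alpha$ are derivable. Two blocks that are not closed now yield two atoms $\langle\alpha i\rangle$ and $\langle\alpha j\rangle$, and hence $\bot$, which is a contradiction. So exactly one block $(\alpha,i)$ is not closed, and its chain yields $\langle\alpha i\rangle$. This proves the claim.

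Apply the claim $t$ times, starting from the empty word. It shows that every walk closes at least $t(t-1)$ blocks.

The path to a leaf determines which blocks are closed, and it determines $\nu_{\alpha i}$ for each closed block. If the numbers $\nu_{\alpha i}$ are chosen independently and uniformly, each leaf is therefore reached with probability at most $t^{-t(t-1)}$. The tree has at least $t^{t(t-1)}$ leaves. If instead every $\nu_{\alpha i}$ equals $t$, then each closed block accounts for $t$ branchings, so the depth is at least $t^2(t-1)$. $\square$

**Concluding remarks.** The number $r$ of equations of an LPCC controls both the sparsity and the number of the cuts that the logical Benders method needs. The bound $r$ on the number of terms is exact. Certificates have worst-case size $2^{\Theta(r)}$, which branching trees cannot attain. Two gaps remain. We have not determined the base of the exponential for certificates, which lies between $2$ and $4$. For branching trees, the worst-case size lies between $2^{\Omega(r\log r)}$ and $2^{r^2}$. We have not tested the procedures of Sections 4 and 5 computationally.
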